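# The dimension dependence of log-concave sampling with heavy-tailed stochastic gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many stochastic gradients are needed to sample from an $\alpha$-strongly log-concave density on $\mathbb R^d$ to total variation error $\varepsilon$. If the noise covariance has trace at most $\sigma^2$ and operator norm at most $\nu^2$, the noise costs $\sigma\nu/(\alpha\varepsilon)$ queries. Under the operator norm bound alone, this is $\nu^2\sqrt d/(\alpha\varepsilon)$. We prove the lower bound for all adaptive algorithms. A momentum sampler attains it up to logarithmic factors and an additive term independent of $\varepsilon$. We obtain the corresponding rate for every moment order $p>1$.

**Keywords:** Log-concave sampling, Stochastic gradients, Heavy tails, Oracle complexity, Velocity-jump process, Hypocoercivity

**MSC2020 subject classification:** 65C05, 68Q25, 60J25, 62B15.

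## 1. Introduction

Large-scale Bayesian learning calls for samples from a density
$$\pi(x)\propto e^{-f(x)},\qquad x\in\mathbb R^d,$$
whose gradient is available only through noisy estimates. We take $f$ to be $\alpha$-strongly convex and $\beta$-smooth, and put $\kappa=\beta/\alpha$. A query at $x$ returns $g=\nabla f(x)+\xi$, where $\xi$ is centered and its unknown law may depend on $x$.

In high dimension the noise has a total size $\sigma$ and a directional size $\nu$:
$$\mathbb E|\xi|^p\le\sigma^p,\qquad \sup_{|u|=1}\mathbb E|\langle u,\xi\rangle|^p\le\nu^p. \tag{1.1}$$
For $p=2$ these conditions bound the trace and the operator norm of the covariance. Noise spread evenly over the coordinates has $\sigma^2=\nu^2d$.

For such noise, the best known lower bound on the number of queries is $\Omega(\nu^2/(\alpha\varepsilon))$. The known upper bound with the same dependence on $\varepsilon$ is $\widetilde O(\kappa\sqrt d+\kappa\nu^2d^{3/2}/(\alpha\varepsilon))$ [CCDR26]. The correct power of $d$ in the cost of the noise has therefore remained open. We show that it is $\sqrt d$.

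The sampler attaining this rate is as follows, in units where $\alpha=1$. Its state consists of a position $x$, a velocity $v$, an anchor $y$, and an estimate $m$ of $\nabla f(y)$. Between jumps, $y$ and $m$ are constant and
$$\dot x=v,\qquad \dot v=-m-\frac{x-y}{\tau}. \tag{1.2}$$
This linear equation is solved exactly, without queries. Three independent Poisson clocks trigger the jumps.

- **Refreshment**, at rate $1$. Redraw $v\sim N(0,I)$.
- **Anchoring**, at rate $1/\tau$. Redraw $y\sim N(x,\tau I)$ and compute a new robust estimate $m$ of $\nabla f(y)$.
- **Collision**, at rate $\Lambda$. Query $g$ at $x$, draw $\zeta\sim N(0,1)$, and set
$$w=(g-m)\mathbf 1_{\{|g-m|\le R\}},\qquad s=\langle v,w\rangle+\zeta\sqrt{R^2-|w|^2}. \tag{1.3}$$
With probability $\varphi(s)_+/\Lambda$, replace $v$ by $v-2sw/R^2$. Here
$$\varphi(s)=\operatorname{sign}(s)\min\{|s|,(2\Lambda-|s|)_+\}.$$

The parameters are given in Section 3.2.

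### 1.1. Literature Review

Stochastic gradient Langevin dynamics was introduced in [WT11]. Non-asymptotic guarantees appear in [DK19, DMM19, DNR23], among others. For a kinetic scheme and noise with bounded covariance, [PW26] bounds the 1-Wasserstein bias at step size $h$ by $O(h\sqrt d)$ when the noise is suitably bounded, and by $O(hd)$ under second moments alone. That paper gives heuristic and numerical evidence that heavy tails worsen the dimension dependence of the scheme.

Oracle lower bounds for this problem begin with [CBL22], whose hard instance puts all the noise in one coordinate. The paper [CCDR26] shows that light-tailed noise permits a polylogarithmic dependence on $1/\varepsilon$. For finite variance it proves the upper bound $\widetilde O(\kappa\sqrt d\,(1+\sigma^2/(\alpha\varepsilon)))$, which also holds under a log-Sobolev inequality. Its lower bound for $p$-th moments is one-dimensional, and the authors point out that it does not grow with $d$. In each fixed dimension, [OW26] determines the expected query complexity to be $\Theta(\log(1+\kappa)+\sigma^2/(\alpha\varepsilon))$. None of these bounds distinguishes $\sigma$ from $\nu$. With exact queries, $d^{o(1)}$ of them suffice for $\kappa=2$ and constant accuracy [Ope26].

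The components of our sampler are known. Velocity reflections come from the bouncy particle sampler [BVD18], and their compatibility with unbiased noisy gradients was observed in [PGCP17, BFR19]. Reflections softened by an extra Gaussian variable are the jumps of [MRZ23]. Harmonic motion between jumps is used in [BGKR20], and the anchor is the auxiliary variable of the proximal sampler [LST21].

### 1.2. Contributions and Methods

(1) For every $p>1$, we show that any algorithm needs a number of queries of order at least
$$\mathcal N:=\frac{\sigma}{\sqrt\alpha}\Big(\frac{\nu}{\sqrt\alpha\,\varepsilon}\Big)^{\frac1{p-1}}+\frac{\nu^2}{\alpha}. \tag{1.4}$$
The first term exceeds the earlier lower bound by the factor $\sigma/\nu$, which can be of order $\sqrt d$.

(2) We show that the sampler above uses $\widetilde O(\mathcal N+\kappa\sqrt d\,\sigma/\nu)$ queries. It needs no warm start and no regularity of the noise law in $x$, and the term $\mathcal N$ carries no factor of $\kappa$. For $p=2$ the two bounds match whenever $\nu^2\ge\beta\varepsilon\sqrt d$.

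(3) The lower bound uses rare, large noise vectors in a hidden subspace. To reproduce the mean of the target, the output must correlate with the few large vectors observed. This step resembles tracing arguments in privacy [DSS+15]; see also the $\sqrt d$ rate for private Gaussian sampling [GHKM23]. The correlation puts excess energy in the hidden subspace. The algorithm cannot remove this energy because it has seen too little of the subspace.

(4) The upper bound is an entropy estimate. A collision tilts the Gaussian velocity law almost linearly in $w$, so the noise averages out. The remaining errors involve only the truncation bias and the operator norm of $\mathbb Eww^\top$. We transfer entropy dissipation from the velocity to the position with the Wasserstein acceleration argument of [Lu26], averaged over time windows as in [AAMN24, CLW23]. We prove the version needed here, for a jump process with merely measurable coefficients.

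### 1.3. Structure of the Paper

Section 2 states the assumptions and results. Section 3 collects the auxiliary lemmas, from which Section 4 derives the results. Appendix A contains elementary Gaussian estimates, and Appendix B proves the auxiliary lemmas.

## 2. Preliminary and Main Results

### 2.1. Notations and Assumptions

We write $\gamma=N(0,I_d)$, $\mathcal L(X)$ for the law of $X$, $\mathrm{KL}$ for relative entropy, and $\mathcal W_2$ for the 2-Wasserstein distance. Total variation is $d_{\rm TV}(\rho,\rho')=\sup_E|\rho(E)-\rho'(E)|$. The letters $c,C$ denote positive absolute constants, while $c_p,C_p$ depend only on $p$. Their values may change between occurrences.

**Assumption 1.** The function $f$ is $\alpha$-strongly convex, $\nabla f$ is $\beta$-Lipschitz, and the minimizer satisfies $|x^*|\le\sqrt{d/\alpha}$.

**Assumption 2.** The oracle is a Markov kernel, called with fresh randomness at each query. At every $x$ it returns $\nabla f(x)+\xi$, where $\mathbb E\xi=0$ and (1.1) holds. The parameters satisfy $p>1$ and $0<\nu\le\sigma\le2\nu\sqrt d$.

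The last restriction loses no generality. One can always replace $\nu$ by $\min\{\nu,\sigma\}$. Also, the second condition in (1.1) implies the first with $\sigma=2\nu\sqrt d$. For $p\ge2$ this is Minkowski's inequality, and for $p<2$ it follows by averaging over a Gaussian direction.

Let $Q$ be the smallest $n$ such that some randomized adaptive algorithm, making at most $n$ queries on every run, returns $X$ with $d_{\rm TV}(\mathcal L(X),\pi)\le\varepsilon$ whenever Assumptions 1 and 2 hold. The algorithm knows $d,\alpha,\beta,p,\sigma,\nu,\varepsilon$.

### 2.2. Main Results

**Theorem 1.** If $\varepsilon\le c\min\{1,\nu/\sqrt{p\alpha}\}$, then
$$Q\ge c_p\,\mathcal N .$$
This holds even if the target is known to be $N(\theta,I/\alpha)$ for some $|\theta|\le1/\sqrt\alpha$.

**Theorem 2.** Let $\varepsilon\in(0,1)$, $p^*=\max\{2,\frac p{p-1}\}$ and $N=\mathcal N+\kappa\sqrt d\,\sigma/\nu$. Then
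$$Q\le C_p\,N\log^{1+p^*}(2N/\varepsilon).$$

For noise with finite covariance, the two theorems give the following.

**Corollary 3.** Let $p=2$.

(i) If $\varepsilon\le c$ and $\nu^2\ge\beta\varepsilon\sqrt d$, then
$$c\,\frac{\sigma\nu}{\alpha\varepsilon}\le Q\le C\,\frac{\sigma\nu}{\alpha\varepsilon}\log^3\frac{2\sigma\nu}{\alpha\varepsilon^2}.$$
In this range, the complexity under the sole noise condition $\operatorname{Cov}(\xi)\preceq\nu^2I$ is $\widetilde\Theta(\nu^2\sqrt d/(\alpha\varepsilon))$.

(ii) For all values of the parameters, $Q=\widetilde O(\kappa\sqrt d+\sigma^2/(\alpha\varepsilon))$.

The tail of the noise affects the exponent of the dimension even at constant accuracy.

**Corollary 4.** Fix $p>1$, $\kappa\ge1$ and a sufficiently small $\varepsilon>0$. If $\nu=\sqrt{\alpha d}$ and $\sigma=\nu\sqrt d$, then
$$Q=\widetilde\Theta\big(d^{\,1+\frac1{2(p-1)}}\big).$$

**Remark 5.** (i) In mean estimation, finite covariance already gives the rates of Gaussian data [LM19]. Corollary 4 shows that sampling behaves differently: the exponent is $3/2$ at $p=2$ and tends to $1$ as $p\to\infty$.

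(ii) We do not claim that the additive term $\kappa\sqrt d\,\sigma/\nu$, which is at most $2\kappa d$, is optimal. The theorems determine $Q$ up to logarithms when $\mathcal N$ dominates this term. They do not settle the complexity of sampling with exact gradients.

## 3. Auxiliary Lemmas

Replacing $f(x)$ by $f(x/\sqrt\alpha)$ divides $\sigma$ and $\nu$ by $\sqrt\alpha$. We therefore take $\alpha=1$ and $\beta=\kappa$ from now on. The lemmas of this section are proved in Appendix B.

### 3.1. Auxiliary Lemma for the Lower Bound

Let $P$ be an orthogonal projection of rank $k$ in $\mathbb R^{2k}$, and let $e$ be a unit vector in its range. For $a,\lambda\in(0,1]$, define
$$U=\frac a\lambda\,\mathsf B\,W,\qquad \mathsf B\sim\mathrm{Bernoulli}(\lambda),\quad W\sim N(e,P), \tag{3.1}$$
with $\mathsf B$ and $W$ independent. Then $\mathbb EU=ae$.

**Lemma 3.1.** Let $k\ge4$. Suppose that a Markov kernel maps $n$ independent copies of $U$ to an output $X$ such that $d_{\rm TV}(\mathcal L(X),N(ae,I_{2k}))\le\varepsilon$ for every $(P,e)$. Then, for an absolute constant $C_0\ge4$,
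$$a\le C_0\Big(\varepsilon+a^2+\frac{n\lambda}{\sqrt k}\Big).$$

### 3.2. Auxiliary Lemmas for the Upper Bound

Let $\ell=\lceil C_p\log(2N/\varepsilon)\rceil$ and set
$$G^2=\frac{\kappa\sqrt d\,\sigma}{\nu}+\nu^2,\qquad \tau=\frac{\sigma}{\nu\kappa\sqrt d\,\ell},\qquad R=N\ell^{\,p^*-1},\qquad \Lambda=R\sqrt\ell,\qquad \varepsilon_0=\frac{\varepsilon^2}{\ell^2}.$$
We choose $C_p$ so large that $\ell$ exceeds any absolute constant required below and
$$\ell^2\Lambda^2e^{-\ell/128}\le\varepsilon_0. \tag{3.2}$$
The constants $C$ below do not depend on this choice. From $\nu\le\sigma\le2\nu\sqrt d$ we obtain
$$\max\{1,\nu^2\}\le G^2\le \frac R\ell,\qquad \frac{\sigma^2}{\nu^2}\le2G^2,\qquad \kappa^2\tau d\le\frac{G^2}\ell,\qquad \kappa\tau\le\frac2\ell. \tag{3.3}$$

To compute $m$ at an anchor $y$, we form $\ell$ independent averages of $b=\lceil(192\sigma/G)^{p^*}\rceil$ queries at $y$. For each average, consider the smallest ball centered there that contains more than half of the averages. We let $m$ be the first average whose ball has minimal radius. This selection rule is standard [HS16]. Denote the law of $m$ by $\mathsf M(dm\mid y)$.

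**Lemma 3.2.** For every $y$ and $t\ge1$,
$$\mathbb P\big(|m-\nabla f(y)|>tG/2\big)\le(4t)^{-\ell/2}.$$

Let $Z_t=(X_t,V_t,Y_t,m_t)$ be the process of Section 1. It starts from independent $X_0\sim N(0,I/\kappa)$ and $V_0\sim\gamma$, followed by one anchoring step. Write $\rho_t=\mathcal L(Z_t)$ and $q_t=\mathcal L(X_t)$. We compare $\rho_t$ with
$$\mu(dz)=\pi(dx)\,\gamma(dv)\,\mu_x(dy,dm),\qquad \mu_x(dy,dm)=N(x,\tau I)(dy)\,\mathsf M(dm\mid y).$$
Define
$$\begin{aligned}
H_t&=\mathrm{KL}(\rho_t\|\mu),& A_t&=\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_t,m_t\mid X_t,V_t)\,\|\,\mu_{X_t}\big),\\
K_t&=\mathbb E\,\mathrm{KL}\big(\mathcal L(V_t\mid X_t)\,\|\,\gamma\big),\quad& B_t&=\mathbb E\,\mathrm{KL}\big(\mathcal L(V_t\mid X_t,Y_t,m_t)\,\|\,\gamma\big),
\end{aligned}$$
and put $D_t=A_t/\tau+B_t$. The chain rule and convexity of relative entropy give
$$H_t=\mathrm{KL}(q_t\|\pi)+K_t+A_t,\qquad K_t\le B_t\le H_t. \tag{3.4}$$

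Write $\Delta=\nabla f(x)-m$, and let $\Delta_t$ be its value at $Z_t$. Its large values are controlled by $A_t$.

**Lemma 3.3.** For all $t\ge0$,
$$\mathbb E\big[|\Delta_t|^2\mathbf 1_{\{|\Delta_t|>G\}}\big]\le\frac C{\ell^2}\Big(\frac{A_t}\tau+\varepsilon_0\Big).$$

The next lemma describes one collision. For fixed $(x,m)$, take expectations over $g$ and $\zeta$ in (1.3) and set
$$h(v)=\mathbb E\varphi(s),\qquad J(v)=-\frac2{R^2}\,\mathbb E\big[s\,\varphi(s)_+\,w\big].$$
Thus $J$ is the mean change of velocity per unit time due to collisions.

**Lemma 3.4.** Fix $(x,m)$.

(i) A collision maps $\gamma$ to the law with density $1-h/\Lambda$ with respect to $\gamma$.

(ii) For every law $\eta$ on $\mathbb R^d$ with $\mathsf k:=\mathrm{KL}(\eta\|\gamma)<\infty$,
$$\int\big(\langle v,\Delta\rangle-h(v)\big)\,\eta(dv)\le\frac{\mathsf k}2+C\varepsilon_0+9|\Delta|^2\mathbf 1_{\{|\Delta|>G\}}, \tag{3.5}$$
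$$\Big|\Delta+\int J\,d\eta\Big|^2\le C\big(\mathsf k+\varepsilon_0+\ell^2|\Delta|^2\mathbf 1_{\{|\Delta|>G\}}\big). \tag{3.6}$$

**Lemma 3.5.** The functions $t\mapsto\mathbb E|Z_t|^8$ and $t\mapsto H_t$ are bounded on bounded intervals. For $0\le t_0\le t$,
$$H_t+\frac12\int_{t_0}^tD_r\,dr\le H_{t_0}+C\varepsilon_0(t-t_0).$$

The total drift of the velocity is $F(z)=-m-(x-y)/\tau-v+J(v)$. We measure its deviation from $-\nabla f$ by
$$\mathcal R_t=\mathbb E\,\big|\mathbb E[F(Z_t)+\nabla f(X_t)\mid X_t]\big|^2 .$$

**Lemma 3.6.** For all $t\ge0$, we have $\mathcal R_t\le C(D_t+\varepsilon_0)$.

The last lemma controls the entropy of the position, which $D_t$ does not measure. It adapts the argument of [Lu26].

**Lemma 3.7.** For $t\ge2$ and $\omega(r)=(2-|r-t|)_+$,
$$\int\omega(r)\,\mathrm{KL}(q_r\|\pi)\,dr\le2H_t+\int\omega(r)\Big(2K_r+\frac12\mathcal R_r\Big)dr.$$

## 4. Proofs of the Main Results

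### 4.1. Proof of Theorem 1

Let $U$ be a random vector with mean $\theta$, where $|\theta|\le1$. Take $f(x)=|x-\theta|^2/2$, and let the oracle return $x-U$ with a fresh copy of $U$. The noise is $\theta-U$. The output of any adaptive algorithm with at most $n$ queries is obtained by applying a Markov kernel to $(U_1,\dots,U_n)$.

*The first term of $\mathcal N$.* Put
$$a=3C_0\varepsilon,\qquad \lambda=\Big(\frac{4\sqrt p\,a}{\nu}\Big)^{\frac p{p-1}},\qquad k=\Big\lfloor\frac{\sigma^2}{8\nu^2}\Big\rfloor\le\frac d2 .$$
The condition on $\varepsilon$ ensures that $\lambda\le1$ and $a^2\le\varepsilon\le1/12$.

Suppose that $k\ge4$. Use (3.1) in the first $2k$ coordinates, with zeros elsewhere. For a unit vector $u$, we have $\|\langle u,W\rangle\|_{L^p}\le2\sqrt p$ and $\||W|\|_{L^p}\le2\sqrt{pk}$. Centering at most doubles an $L^p$ norm, so
$$\|\langle u,\xi\rangle\|_{L^p}\le4\sqrt p\,a\lambda^{1/p-1}=\nu,\qquad \||\xi|\|_{L^p}\le\nu\sqrt k\le\sigma.$$
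Hence Assumption 2 holds for every $(P,e)$. Lemma 3.1, applied to the first $2k$ coordinates of the output, gives $3\varepsilon\le2\varepsilon+n\lambda/\sqrt k$. Therefore $n\lambda\ge\varepsilon\sqrt k\ge\varepsilon\sigma/(4\nu)$.

Suppose that $k<4$, so that $\sigma<6\nu$. As in [CCDR26], compare $U=0$ with $U=(a/\lambda)\mathsf Be_1$, where $e_1$ is a coordinate vector. Both oracles are admissible. The two targets are at distance at least $a/4\ge3\varepsilon$, and the two data laws are at distance at most $n\lambda$. Thus $n\lambda\ge\varepsilon$.

In both cases,
$$n\ge\frac{\varepsilon\sigma}{6\nu\lambda}\ge c_p\,\sigma\Big(\frac\nu\varepsilon\Big)^{\frac1{p-1}}.$$

*The second term of $\mathcal N$.* As in [CBL22], compare $U=(\pm1+\nu\zeta/\sqrt p)e_1$ with $\zeta\sim N(0,1)$. Both oracles are admissible, and the targets are at distance more than $2/3$. By Pinsker's inequality, the data laws are at distance at most $\sqrt{np}/\nu$. Hence $\sqrt{np}/\nu\ge2/3-2\varepsilon\ge1/2$, which gives $n\ge\nu^2/(4p)$. Combining the two bounds proves the theorem. ∎

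### 4.2. Proof of Theorem 2

*Accuracy.* Fix $t\ge0$ and apply Lemma 3.7 with center $t+2$. Add $\int\omega(r)(K_r+A_r)\,dr$ to both sides. By (3.4), Lemma 3.6 and $\tau\le1$, there is an absolute constant $C_1$ such that
$$\int_t^{t+4}\omega(r)H_r\,dr\le2H_{t+2}+\frac{C_1}2\int_t^{t+4}D_r\,dr+C\varepsilon_0.$$
Lemma 3.5 gives, for $r\in[t,t+4]$,
$$H_{t+4}-C\varepsilon_0\le H_r\le H_t+C\varepsilon_0,\qquad \frac12\int_t^{t+4}D_r\,dr\le H_t-H_{t+4}+C\varepsilon_0.$$
Since $\int\omega=4$, we obtain
$$(4+C_1)H_{t+4}\le(2+C_1)H_t+C\varepsilon_0. \tag{4.1}$$

Smoothness gives $\mathbb Ef(X_0)\le f(0)+d/2$, and strong convexity gives $\int e^{-f}\le e^{-f(x^*)}\int e^{-|x|^2/2}dx$. It follows that
$$H_0\le f(0)-f(x^*)+\frac d2\log\kappa\le\kappa d\le N^2.$$
Iterating (4.1) up to time $T=4\ell$ yields
$$\mathrm{KL}(q_T\|\pi)\le H_T\le e^{-c\ell}N^2+C\varepsilon^2/\ell^2\le\varepsilon^2/2.$$
By Pinsker's inequality, $d_{\rm TV}(q_T,\pi)\le\varepsilon/2$.

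*Number of queries.* The numbers of collisions and anchoring steps in $(0,T]$ are Poisson with means $T\Lambda$ and $T/\tau$, both at least $\ell$. Stop and return $0$ if either count is about to exceed twice its mean, and otherwise return $X_T$. Stopping has probability at most $2e^{-\ell/3}\le\varepsilon/2$, so the total error is at most $\varepsilon$.

Collisions use at most $2T\Lambda=8N\ell^{p^*+1/2}$ queries. Anchoring, including the initial step, uses at most $3T\ell b/\tau$ queries. Since $\sigma^2/G^2\le\sigma\nu/(\kappa\sqrt d)\le2\nu^2$,
$$\frac b\tau\le C_p\,\ell\,\frac{\kappa\sqrt d\,\nu}\sigma\Big(1+\frac{\sigma\nu}{\kappa\sqrt d}\,\nu^{p^*-2}\Big)\le C_p\,\ell\big(\kappa\sqrt d+\nu^{p^*}\big)\le C_p\,\ell N.$$
For $p<2$, the last step uses $\nu^{p^*}\le\sigma(\nu/\varepsilon)^{1/(p-1)}$. The total is at most $C_pN\ell^{1+p^*}$. ∎

### 4.3. Proofs of Corollaries 3 and 4

For $p=2$ we have $\sigma\nu/\varepsilon\le\mathcal N\le2\sigma\nu/\varepsilon$. If $\nu^2\ge\kappa\varepsilon\sqrt d$, then $\kappa\sqrt d\,\sigma/\nu\le\sigma\nu/\varepsilon$. Moreover $\nu\ge\sqrt\varepsilon$, so Theorem 1 applies for $\varepsilon\le c$. This proves Corollary 3(i), whose last assertion is the case $\sigma=\nu\sqrt d$. An oracle admissible for $(\sigma,\nu)$ is also admissible for $(\sigma,\sigma)$, so Theorem 2 gives (ii).

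In Corollary 4, $\mathcal N$ is of order $d^{1+1/(2(p-1))}$ and the additive term equals $\kappa d$. ∎

## Appendix A. Supporting Lemmas

We use Talagrand's inequality: if $\rho$ is $\tau^{-1}$-strongly log-concave, then $\mathcal W_2^2(\eta,\rho)\le2\tau\,\mathrm{KL}(\eta\|\rho)$ for every law $\eta$ [OV00].

**Lemma A.1.** (i) Let $\rho=N(x,\tau I)$, and let $\psi$ be an $L$-Lipschitz scalar or vector function. Then
$$|\mathbb E_\eta\psi-\mathbb E_\rho\psi|\le L\sqrt{2\tau\,\mathrm{KL}(\eta\|\rho)},\qquad \mathbb E_\eta|\psi|^2\le2\mathbb E_\rho|\psi|^2+4\tau L^2\,\mathrm{KL}(\eta\|\rho).$$

(ii) If $\zeta\sim N(0,I_j)$ and $\ell\ge64$, then $\mathbb E(|\zeta|-\sqrt{j\ell}/4)_+^2\le2e^{-\ell/128}$.

*Proof.* For (i), evaluate $\psi$ on an optimal coupling and apply Talagrand's inequality. For (ii), note that $\sqrt{j\ell}/4\ge\sqrt j+\sqrt\ell/8$. Gaussian concentration then bounds the expectation by $\int_0^\infty2t\,e^{-(t+\sqrt\ell/8)^2/2}\,dt\le2e^{-\ell/128}$. ∎

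**Lemma A.2.** (i) For $j\ge2$, we have $d_{\rm TV}(\chi^2_j,\chi^2_{j+1})\le1/(2\sqrt{j-1})$.

(ii) If $\Xi,\Xi'$ are independent $\chi^2_k$ variables and $t\ge0$, then
$$\mathbb P(\Xi>e^{-t}\Xi')\ge\frac12+\frac1{11}\min\{t\sqrt k,1\}.$$

*Proof.* (i) For $\Xi\sim\chi^2_j$, the likelihood ratio is $\sqrt\Xi/\mathbb E\sqrt\Xi$. The Gaussian Poincaré inequality gives $\operatorname{Var}\sqrt\Xi\le1$, and hence $(\mathbb E\sqrt\Xi)^2\ge j-1$. The claim follows from the Cauchy–Schwarz inequality.

(ii) The density of $\log(\Xi/\Xi')$ is even and proportional to $\cosh(x/2)^{-k}$. We have
$$e^{-kx^2/8}\le\cosh(x/2)^{-k}\le(1+kx^2/8)^{-1}.$$
The right side has integral at most $9/\sqrt k$. So the density is at least $e^{-1/8}\sqrt k/9\ge\sqrt k/11$ on $[-1/\sqrt k,0]$. ∎

## Appendix B. Proofs of Auxiliary Lemmas

### B.1. Proof of the Auxiliary Lemma for the Lower Bound

**Proof of Lemma 3.1.** Draw $P$ uniformly, and then draw $e$ uniformly from the unit sphere of its range. The data reveal the variables $\mathsf B_i$ and those $W_i$ for which $\mathsf B_i=1$. Let $M$ be the number of these vectors, $S$ their sum, and $\mathcal E$ their span. Then $\mathbb EM=n\lambda$, and $X$ is independent of $(P,e)$ given the data.

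Let $\hat X=X/|X|$, taking a fixed unit vector if $X=0$. Let $t$ be the squared norm of the projection of $\hat X$ onto $\mathcal E$, and put
$$\Psi=\mathbb E\min\{t\sqrt k,1\}.$$
We use two tests. The first bounds $\Psi$ from above, and the second bounds $a$ in terms of $\Psi$.

*Step 1: energy in the hidden subspace.* Consider the event $\{|P\hat X|^2>1/2\}$. Under $N(ae,I)$, the variables $|PX|^2$ and $|(I-P)X|^2$ are independent. The second is $\chi^2_k$. The first is noncentral chi-square, that is, $\chi^2_{k+2j}$ with $j\sim\mathrm{Poisson}(a^2/2)$. By Lemma A.2(i), the event has probability at most $1/2+a^2$ under this law. So the output of the kernel satisfies
$$\mathbb P(|P\hat X|^2>1/2)\le\frac12+a^2+\varepsilon. \tag{B.1}$$

Now condition on the data and on $X$, and suppose that $M\le\sqrt k\le k/2$. Then $\dim\mathcal E=M$ almost surely. The joint law of $P$ and the data is invariant under orthogonal maps. The maps fixing $\mathcal E$ pointwise act transitively on the $k$-dimensional subspaces containing $\mathcal E$. Hence the range of $P$ is conditionally the sum of $\mathcal E$ and a uniform $(k-M)$-dimensional subspace of $\mathcal E^\perp$. Thus $|P\hat X|^2$ has the conditional law of
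$$t+(1-t)\frac{\Xi}{\Xi+\Xi'},\qquad \Xi\sim\chi^2_{k-M},\quad \Xi'\sim\chi^2_k\ \text{ independent}.$$
This exceeds $1/2$ exactly when $\Xi>(1-2t)\Xi'$, and in particular when $\Xi>e^{-t}\Xi'$. Lemma A.2(i) gives $d_{\rm TV}(\chi^2_{k-M},\chi^2_k)\le M/\sqrt k$. By Lemma A.2(ii), the conditional probability of the event is at least
$$\frac12+\frac1{11}\min\{t\sqrt k,1\}-\frac M{\sqrt k}.$$
This bound also holds for $M>\sqrt k$, where it is negative. Averaging and using (B.1), we get
$$\Psi\le11\Big(\varepsilon+a^2+\frac{n\lambda}{\sqrt k}\Big). \tag{B.2}$$

*Step 2: correlation with the mean.* Define
$$\mathcal C=\big\{|\langle X,e\rangle|\le1,\ |PX|^2\ge k/4,\ |X|^2\le8k\big\},\qquad \Phi=\operatorname{sign}\langle X,e\rangle\,\mathbf 1_{\mathcal C}.$$
Under $N(ae,I)$, pair $X$ with its reflection across $e^\perp$. The reflection preserves $\mathcal C$ and changes the sign of $\Phi$. The mean of $\Phi$ under this law is therefore
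$$\mathbb E\big[\mathbf 1_{\mathcal C}\tanh(a|\langle X,e\rangle|)\big].$$
The event $1/2\le|\langle X,e\rangle|\le1$ has probability at least $c$ and is independent of the component $X'$ of $X$ orthogonal to $e$. Cantelli's inequality gives $\mathbb P(|PX'|^2<k/4)\le3/5$, and Markov's inequality gives $\mathbb P(|X'|^2>8k-1)\le1/4$. So this mean is at least $ca$, and the output of the kernel satisfies
$$\mathbb E\Phi\ge ca-2\varepsilon. \tag{B.3}$$

For an upper bound, condition on $P$, the data and $X$. Then $e$ has density proportional to $\exp\langle e,S\rangle$ on the unit sphere of the range of $P$. Pair $e$ with its reflection across $(PX)^\perp$. This also preserves $\mathcal C$ and changes the sign of $\Phi$, so
$$\mathbb E\Phi=\mathbb E\Big[\mathbf 1_{\mathcal C}\tanh\frac{|\langle X,e\rangle|\,\langle S,X\rangle}{|PX|^2}\Big].$$
Since $S\in\mathcal E$, we have $|\langle S,X\rangle|\le\sqrt t\,|S||X|$. On $\mathcal C$, the argument of $\tanh$ is therefore at most
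$$12\sqrt{t/k}\,|S|\le6t\sqrt k+6|S|^2/k^{3/2}.$$
Also $\mathbb E[|S|^2\mid M]=M^2+Mk$, and $\min\{1,(M^2+Mk)/k^{3/2}\}\le2M/\sqrt k$. It follows that
$$\mathbb E\Phi\le6\Psi+12\,n\lambda/\sqrt k.$$
Together with (B.2) and (B.3), this proves the lemma. ∎

### B.2. Proofs of the Auxiliary Lemmas for the Upper Bound

**Proof of Lemma 3.2.** Let $\bar p=\min\{p,2\}$, and let $\bar\xi$ be the error of one average. Symmetrization gives
$$\mathbb E|\bar\xi|\le\frac2b\,\mathbb E\Big(\sum_{i\le b}|\xi_i|^2\Big)^{1/2}\le\frac2b\Big(\sum_{i\le b}\mathbb E|\xi_i|^{\bar p}\Big)^{1/\bar p}\le2\sigma b^{-1/p^*}\le\frac G{96}.$$
Thus $\mathbb P(|\bar\xi|>tG/6)\le1/(16t)$. Except with probability $2^\ell(16t)^{-\ell/2}=(4t)^{-\ell/2}$, more than half of the averages lie within $tG/6$ of $\nabla f(y)$. In that case the selected ball has radius at most $tG/3$ and contains one of these averages. Hence $|m-\nabla f(y)|\le tG/2$. ∎

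**Proof of Lemma 3.3.** Put $\delta_t=|m_t-\nabla f(Y_t)|$. Since $|\Delta_t|\le\kappa|X_t-Y_t|+\delta_t$,
$$|\Delta_t|^2\mathbf 1_{\{|\Delta_t|>G\}}\le16\big(\kappa|X_t-Y_t|-G/4\big)_+^2+4\delta_t^2\mathbf 1_{\{\delta_t>G/2\}}.$$
The anchoring clock is independent of all the random draws. Conditioning on it shows that $\delta_t$ obeys the tail bound of Lemma 3.2. So the second term has mean at most $CG^22^{-\ell}$.

For the first term, apply Lemma A.1(i) to $\mathcal L(Y_t\mid X_t,V_t)$. Its relative entropy with respect to $N(X_t,\tau I)$ has mean at most $A_t$. By (3.3), $G/(4\kappa\sqrt\tau)\ge\sqrt{d\ell}/4$, so Lemma A.1(ii) applies to the Gaussian expectation. The first term therefore has mean at most $64\kappa^2\tau(A_t+e^{-\ell/128})$.

Finally, $\kappa^2\tau\le\min\{4/(\tau\ell^2),G^2\}$ by (3.3), and (3.2) bounds the exponentially small terms. ∎

**Proof of Lemma 3.4.** (i) Fix $w$ and put $\bar w=(w,\sqrt{R^2-|w|^2})$. The update of $v$ is the first component of the reflection of $(v,\zeta)$ across $\bar w^\perp$. This reflection preserves $N(0,I_{d+1})$ and sends $s$ to $-s$. After the random reflection, the density of $(v,\zeta)$ relative to $N(0,I_{d+1})$ is
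$$1-\frac{\varphi(s)_+}\Lambda+\frac{\varphi(-s)_+}\Lambda=1-\frac{\varphi(s)}\Lambda.$$
Integrating out $\zeta$ and averaging over $w$ gives (i).

(ii) The function $\varphi$ is odd and $1$-Lipschitz. The function $s\varphi(s)_+$ is $2\Lambda$-Lipschitz with values in $[0,\Lambda^2]$. If $v\sim\gamma$, then $s\sim N(0,R^2)$ for every $w$.

*Case $|\Delta|>G$.* For every unit vector $u$, we have $\mathbb E|\langle u,w\rangle|\le|\Delta|+\nu\le2|\Delta|$. Hence $\langle v,\Delta\rangle-h(v)$ is $3|\Delta|$-Lipschitz in $v$. Its mean under $\gamma$ is zero. By Lemma A.1(i), its mean under $\eta$ is at most
$$3|\Delta|\sqrt{2\mathsf k}\le\mathsf k/2+9|\Delta|^2.$$
Moreover $|J(v)|\le(2\Lambda^2/R^2)\cdot2|\Delta|=4\ell|\Delta|$. This proves (3.5) and (3.6) in this case.

*Case $|\Delta|\le G$.* We first bound the bias and the second moment of $w$. Since $G\le R/2$, truncation occurs only if $|\xi|>R/2$, which has probability at most $(2\sigma/R)^p$. Applying Hölder's inequality in each direction gives
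$$|\Delta-\mathbb Ew|\le G\Big(\frac{2\sigma}R\Big)^p+\nu\Big(\frac{2\sigma}R\Big)^{p-1}\le2\nu\Big(\frac{2\sigma}R\Big)^{p-1}\le2\varepsilon\Big(\frac{2N}R\Big)^{p-1}\le\frac{4\varepsilon}\ell. \tag{B.4}$$
Here we used $2G\sigma/R\le\nu$, which follows from (3.3), and $\nu\sigma^{p-1}\le\varepsilon N^{p-1}$.

Let $\Sigma=\mathbb Eww^\top$. For a unit vector $u$,
$$\langle u,w\rangle^2\le2G^2+2\min\{\langle u,\xi\rangle^2,R^2\}.$$
If $p\ge2$, the minimum has mean at most $\nu^2\le R/\ell$. If $p<2$, it has mean at most $\nu^pR^{2-p}\le R/\ell$, because $R^{p-1}=\ell N^{p-1}\ge\ell\nu^p$. Thus
$$\|\Sigma\|_{\rm op}\le4R/\ell. \tag{B.5}$$

To prove (3.5), write
$$\langle v,\Delta\rangle-h(v)=\langle v,\Delta-\mathbb Ew\rangle+\mathbb E[s-\varphi(s)].$$
By (B.4) and Lemma A.1(i), the first term has $\eta$-mean at most $\mathsf k/4+C\varepsilon_0$. For the second term, we have
$$|s-\varphi(s)|\le2(|s|-\Lambda)_+\le(|s|-\Lambda/2)_+^2/\Lambda.$$
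So this term is at most $\psi(v)^2/\Lambda$, where $\psi(v)=\big(\mathbb E(|s|-\Lambda/2)_+^2\big)^{1/2}$. By Minkowski's inequality, $\psi$ is $\|\Sigma\|_{\rm op}^{1/2}$-Lipschitz. Lemma A.1(ii) gives $\mathbb E_\gamma\psi^2\le2R^2e^{-\ell/128}$. Then Lemma A.1(i), (3.2) and (B.5) yield
$$\frac{\mathbb E_\eta\psi^2}\Lambda\le C\varepsilon_0+\frac{16\,\mathsf k}{\ell^{3/2}}\le C\varepsilon_0+\frac{\mathsf k}4.$$
This proves (3.5).

To prove (3.6), note that $\mathbb E_\gamma J=-(1-\iota)\mathbb Ew$, where
$$0\le\iota\le\mathbb E\big[\zeta^2\mathbf 1_{\{|\zeta|>\sqrt\ell\}}\big]\le2e^{-\ell/4}.$$
For a unit vector $u$, the Cauchy–Schwarz inequality and (B.5) give
$$|\langle u,J(v)-J(v')\rangle|\le\frac{4\Lambda}{R^2}\,\mathbb E\big[|\langle u,w\rangle|\,|\langle v-v',w\rangle|\big]\le\frac{16}{\sqrt\ell}|v-v'|\le|v-v'|.$$
By Lemma A.1(i),
$$|\Delta+\mathbb E_\eta J|\le|\Delta-\mathbb Ew|+\iota R+\sqrt{2\mathsf k}.$$
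Now (B.4) and (3.2) give (3.6). ∎

**Proof of Lemma 3.5.** *Step 1: moments.* The flow $\phi_t$ of (1.2) is linear in $z$. Each jump multiplies the conditional mean of $1+|z|^8$ by at most a constant depending on the parameters. For anchoring, this follows from Lemma 3.2 and the linear growth of $\nabla f$. The number of jumps is Poisson, so $\mathbb E|Z_t|^8$ is locally bounded.

*Step 2: finiteness of the entropy.* The flow preserves the measure $dx\,dv\,dy\,\mathsf M(dm\mid y)$. With respect to it, $\mu$ has density proportional to
$$\exp\Big(-f(x)-\frac{|v|^2}2-\frac{|x-y|^2}{2\tau}\Big).$$
Along the flow, the exponent has derivative $-\langle v,\Delta\rangle$. Hence, for any law $\rho$ with a finite second moment,
$$\mathrm{KL}(\phi_{t\#}\rho\,\|\,\mu)=\mathrm{KL}(\rho\|\mu)+\int_0^t\mathbb E_{\phi_{r\#}\rho}\langle v,\Delta\rangle\,dr. \tag{B.6}$$
Refreshment and anchoring preserve $\mu$, so they do not increase relative entropy. A collision increases it by at most $\log2$, by data processing and Lemma 3.4(i). Conditioning on the clocks and using convexity, we get
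$$H_t\le H_0+\Lambda t\log2+\int_0^t\mathbb E|\langle V_r,\Delta_r\rangle|\,dr.$$
So $H_t$ is locally bounded, and by (3.4) so is $D_t$.

*Step 3: one jump.* By the chain rule, applying a refreshment to $\rho_r$ gives relative entropy $H_r-B_r$. Applying an anchoring step gives $H_r-A_r$.

Fix $\vartheta\in(0,1/2)$. The law of the process is unchanged if the collision clock has rate $\Lambda/\vartheta$ and each ring triggers a collision only with probability $\vartheta$. Call this lazy kernel $\mathsf C$. By Lemma 3.4(i), $\mu\mathsf C$ has density $1-\vartheta h/\Lambda$ with respect to $\mu$. Also $|h|\le\Lambda$ and $d_{\rm TV}(\rho_r\mathsf C,\rho_r)\le\vartheta$. Data processing gives
$$\mathrm{KL}(\rho_r\mathsf C\|\mu)\le H_r+\mathbb E_{\rho_r\mathsf C}\log\Big(1-\frac{\vartheta h}\Lambda\Big)\le H_r-\frac\vartheta\Lambda\,\mathbb E_{\rho_r}h+2\vartheta^2.$$

Let $L=1+1/\tau+\Lambda/\vartheta$ be the total rate, and let $\mathsf K$ be the corresponding mixture of the three kernels. By convexity,
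$$L\,\mathrm{KL}(\rho_r\mathsf K\|\mu)+\mathbb E_{\rho_r}\langle v,\Delta\rangle\le LH_r-D_r+\mathbb E_{\rho_r}\big[\langle v,\Delta\rangle-h\big]+2\vartheta\Lambda.$$
Apply (3.5) to $\mathcal L(V_r\mid X_r,Y_r,m_r)$, and then use Lemma 3.3. For large $\ell$, the expectation on the right is at most $D_r/2+C\varepsilon_0$. Thus
$$L\,\mathrm{KL}(\rho_r\mathsf K\|\mu)+\mathbb E_{\rho_r}\langle v,\Delta\rangle\le LH_r+u_r,\qquad u_r:=-\frac{D_r}2+C\varepsilon_0+2\vartheta\Lambda. \tag{B.7}$$

*Step 4: integration in time.* Decomposing according to the last jump gives
$$\rho_t=e^{-L(t-t_0)}\phi_{(t-t_0)\#}\rho_{t_0}+\int_{t_0}^tLe^{-L(t-r)}\phi_{(t-r)\#}(\rho_r\mathsf K)\,dr. \tag{B.8}$$
Apply convexity and (B.6) to this mixture. By Fubini's theorem and (B.8) at intermediate times, the flow terms add up to $\int_{t_0}^te^{-L(t-r)}\mathbb E_{\rho_r}\langle v,\Delta\rangle\,dr$. So (B.7) yields
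$$e^{Lt}H_t\le e^{Lt_0}H_{t_0}+\int_{t_0}^te^{Lr}(LH_r+u_r)\,dr.$$
Hence $\Upsilon_t=e^{Lt}H_t-\int_0^te^{Lr}(LH_r+u_r)\,dr$ is nonincreasing. The product rule for Stieltjes integrals gives $dH_t=e^{-Lt}d\Upsilon_t+u_t\,dt\le u_t\,dt$. Integrating and letting $\vartheta\downarrow0$ completes the proof. ∎

**Proof of Lemma 3.6.** We have $F+\nabla f=(\Delta+J)-(x-y)/\tau-v$, and we treat the three terms separately. For the first, condition on $(X_t,Y_t,m_t)$. Jensen's inequality, (3.6) and Lemma 3.3 give
$$\mathbb E\big|\mathbb E[\Delta+J\mid X_t]\big|^2\le C(B_t+A_t/\tau+\varepsilon_0).$$
For the other two, Lemma A.1(i) and Jensen's inequality give
$$\frac1{\tau^2}\,\mathbb E\big|\mathbb E[X_t-Y_t\mid X_t]\big|^2\le\frac{2A_t}\tau,\qquad \mathbb E\big|\mathbb E[V_t\mid X_t]\big|^2\le2B_t.$$
Adding these bounds proves the lemma. ∎

**Proof of Lemma 3.7.** *Step 1: smoothing.* Let $\zeta\sim\gamma$, and let $U$ have a smooth density with compact support in $(0,1)$. Take both independent of each other and of the process. For $\delta>0$, put
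$$\tilde X_r=X_{r+\delta U}+\delta\zeta,\qquad \tilde V_r=V_{r+\delta U},\qquad \tilde F_r=F(Z_{r+\delta U}).$$
Let $\tilde q_r$ be the density of $\tilde X_r$. Given $\tilde X_r=x$, let $u$ and $\Theta$ be the mean and covariance of $\tilde V_r$, and let $\bar F$ be the mean of $\tilde F_r$. These functions are smooth in $(r,x)$, and $\tilde q>0$.

Define $\tilde K_r$ and $\tilde{\mathcal R}_r$ from the smoothed variables in the same way as $K_r$ and $\mathcal R_r$. Conditioning further on $(U,\zeta)$ and using convexity gives
$$\tilde K_r\le\mathbb E K_{r+\delta U},\qquad \tilde{\mathcal R}_r^{1/2}\le(\mathbb E\mathcal R_{r+\delta U})^{1/2}+\kappa\delta\sqrt d. \tag{B.9}$$

Dynkin's formula for functions of the form $\psi(x)$ and $\psi(x)v$ gives
$$\partial_r\tilde q+\operatorname{div}(\tilde qu)=0,\qquad \partial_r(\tilde qu)+\operatorname{div}\big(\tilde q(\Theta+uu^\top)\big)=\tilde q\bar F.$$
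The acceleration field $\mathbf a=\partial_ru+(u\cdot\nabla)u$ therefore satisfies
$$\mathbf a=\bar F-\frac{\operatorname{div}(\tilde q\Theta)}{\tilde q}=\bar F+\frac1\delta\,\mathbb E\big[(\tilde V_r-u)\langle\tilde V_r-u,\zeta\rangle\,\big|\,\tilde X_r=x\big].$$
The second equality comes from differentiating the Gaussian kernel. Terms containing $\nabla u$ vanish because $\tilde V_r-u$ is conditionally centered. By the moment bound in Lemma 3.5, the fields $u,\Theta,\bar F,\mathbf a$ are bounded in $L^2(\tilde q_r)$, locally uniformly in $r$, for fixed $\delta$.

*Step 2: the second derivative of the distance.* A solution of the continuity equation with a smooth velocity field that is integrable against the solution is transported by the flow of that field [AGS08, Proposition 8.1.8]. So the flow $\chi_r$ of $u$ exists $\tilde q_0$-almost everywhere, and $\tilde q_r=\chi_{r\#}\tilde q_0$. As a curve in $L^2(\tilde q_0)$, it has the locally bounded second derivative $\mathbf a\circ\chi_r$.

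Let $\mathsf T_r$ be the Brenier map from $\tilde q_r$ to $\pi$, which is optimal and is the gradient of a convex function [Vil03, Theorem 2.12]. Then
$$\Gamma(r):=\frac12\mathcal W_2^2(\tilde q_r,\pi)=\min_{\Xi:\ \Xi_\#\tilde q_0=\pi}\frac12\|\chi_r-\Xi\|^2_{L^2(\tilde q_0)},$$
and the minimum is attained at $\Xi=\mathsf T_r\circ\chi_r$. The functions under the minimum have locally bounded second derivatives in $r$, uniformly in $\Xi$. Hence $\Gamma$ is locally semiconcave, and the singular part of $\Gamma''$ is nonpositive. Comparing $\Gamma$ with the function that touches it from above at $r$ gives, for almost every $r$,
$$\Gamma''(r)\le\int\big(|u|^2+\langle x-\mathsf T_r,\mathbf a\rangle\big)\,\tilde q_r\,dx. \tag{B.10}$$

*Step 3: comparison with entropy.* Fix such an $r$ and omit the time index. The distributional derivative of $\mathsf T$ is a positive semidefinite matrix-valued measure. Let $\nabla\mathsf T$ denote its absolutely continuous part. Integrating by parts against a cutoff and discarding the singular part gives
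$$-\int\langle x-\mathsf T,\operatorname{div}(\tilde q\Theta)\rangle\,dx\le\int\big(\operatorname{tr}\Theta-\operatorname{tr}(\Theta\nabla\mathsf T)\big)\,\tilde q\,dx. \tag{B.11}$$
The cutoff can be removed because $x$, $\mathsf T$, $\Theta$ and $\mathbf a-\bar F$ lie in $L^2(\tilde q)$, and $\operatorname{tr}(\Theta\nabla\mathsf T)\ge0$.

We now use three facts that hold for almost every $x$:
$$\begin{aligned}
\operatorname{tr}(\Theta\nabla\mathsf T)&\ge d+\log\det\Theta+\log\det\nabla\mathsf T,\\
|u|^2+\operatorname{tr}\Theta-d-\log\det\Theta&\le2\,\mathrm{KL}\big(\mathcal L(\tilde V\mid\tilde X=x)\,\|\,\gamma\big),\\
\log\det\nabla\mathsf T&=\log(\tilde q/\pi)+f(\mathsf T)-f(x).
\end{aligned}$$
The first is the inequality $s\ge1+\log s$ applied to eigenvalues. The second holds because a Gaussian maximizes entropy for a given covariance. The third is the Monge–Ampère equation $\tilde q=\pi(\mathsf T)\det\nabla\mathsf T$ [Vil03, Theorem 4.8].

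Substituting these facts into (B.10) and (B.11), we get
$$\Gamma''\le2\tilde K-\mathrm{KL}(\tilde q\|\pi)+\int\big(f(x)-f(\mathsf T)+\langle x-\mathsf T,\bar F\rangle\big)\,\tilde q\,dx.$$
By strong convexity, the last integrand is at most
$$\langle x-\mathsf T,\bar F+\nabla f(x)\rangle-\frac12|x-\mathsf T|^2\le\frac12|\bar F+\nabla f(x)|^2.$$
Therefore $\Gamma''\le2\tilde K+\tilde{\mathcal R}/2-\mathrm{KL}(\tilde q\|\pi)$ in the sense of distributions.

*Step 4: removing the smoothing.* We have
$$\int\omega\,\Gamma''=\Gamma(t-2)+\Gamma(t+2)-2\Gamma(t)\ge-\mathcal W_2^2(\tilde q_t,\pi).$$
Consequently,
$$\int\omega(r)\,\mathrm{KL}(\tilde q_r\|\pi)\,dr\le\mathcal W_2^2(\tilde q_t,\pi)+\int\omega(r)\Big(2\tilde K_r+\frac12\tilde{\mathcal R}_r\Big)dr.$$
As $\delta\downarrow0$, $\tilde q_r$ converges to $q_r$ in $\mathcal W_2$ for every $r$. On the left, use lower semicontinuity of relative entropy and Fatou's lemma. On the right, use (B.9), the continuity of $\omega$, and the local boundedness of $K$ and $\mathcal R$. Finally, Talagrand's inequality gives $\mathcal W_2^2(q_t,\pi)\le2H_t$, which completes the proof. ∎
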